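# Asymptotic Normality of Generalized Low-Rank Matrix Sensing at Every Linear Sample Size via a Parisi Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the global minimizer $\hat\theta\in\mathbb R^{d\times k}$ of the generalized matrix sensing loss with Gaussian measurements when $n/d\to\delta$. The result covers every $\delta>0$, every fixed rank, every signal strength, and every nonnegative convex loss with bounded second derivative. The rows of $\hat\theta$ are asymptotically normal, with a bias and covariance that minimize an explicit Parisi formula. We assume no stability condition and no local neighborhood, so the result includes the glassy phase, which had been studied by the non-rigorous replica method. In rank one, we determine exactly when the formula reduces to a scalar equation. The proof rests on two observations. Convexity of the loss lets us dominate one measurement by a Gaussian field, and removing one dimension is equivalent to adding one linear constraint.

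## 1 Introduction

Low-rank factorizations are a standard way to learn embeddings of words, users and items. To attach error bars to an embedding, we need its sampling distribution. Bastani (2024) studied this question for the loss
$$L_n(\theta)=\frac1n\sum_{i=1}^n\ell(\langle X_i,\theta\theta^\top\rangle,y_i),\qquad\theta\in\mathbb R^{d\times k},$$
where $X_i\in\mathbb R^{d\times d}$ is a measurement matrix, $y_i$ is a response, and $\ell$ is convex in its first argument. That work fixes $d$ and lets $n\to\infty$. It shows that a minimizer near the truth is asymptotically normal modulo the rotations $\theta\mapsto\theta O$, with the inverse Fisher information as its covariance.

In this paper, we treat the regime where $n$ is only a constant multiple of the number of parameters. There the classical answer fails even for logistic regression (Sur and Candès, 2019).

The additional difficulty in matrix sensing is that $L_n$ is not convex. Existing exact analyses produce a small system of equations, called *replica symmetric*, which describes a landscape with one dominant valley. We will see that this description is false once the noise is large enough. A theory covering all sample sizes must allow for many competing valleys.

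Our starting point is a second symmetry. For Gaussian measurements, the law of $L_n$ is invariant under the rotations of $\mathbb R^d$ that fix the signal. Let $U$ be an orthonormal basis of the signal subspace. The orbits of this group are indexed by two matrices of fixed size,
$$A=U^\top\theta,\qquad Q=\theta^\top(I-UU^\top)\theta. \tag{1}$$
The estimator is uniformly distributed on its own orbit, so the whole problem is to find out which orbit it selects. We do this by computing the minimum of $L_n$ on every orbit.

**Theorem 1 (informal).** *Let $n/d\to\delta\in(0,\infty)$. The minimum of $L_n$ on the orbit $(A,Q)$ converges to the function $\mathcal E(A,Q)$ in (3). If $\mathcal E$ has a unique minimizer $(A^\circ,Q^\circ)$ up to rotation, then the rows of the aligned global minimizer satisfy*
$$\sqrt d\,(\hat\theta_i-A^{\circ\top}U_i)\xrightarrow{D}\mathcal N(0,Q^\circ).$$

As an example, consider rank-one least squares on the unit sphere with noise variance $\sigma^2$ and $\delta>1$. Classical theory gives each coordinate the variance $\sigma^2/(2n)$. We show that the variance is $\sigma^2/(2(n-d))$ when $\sigma^2\le2(\delta-1)^2/\delta$. Replica symmetry breaks exactly at this threshold, and our formula continues to hold beyond it.

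**Related work.** Distributional theory for low-rank estimators with linear responses was developed by Xia (2019) and Chen et al. (2019). The closest exact analysis is Agterberg and Vidal (2025), who relate nonconvex least-squares sensing to hard thresholding in a denoising model. Xu et al. (2025) treat Bayes-optimal estimation.

For convex M-estimators, the proportional regime is well understood (El Karoui et al., 2013; Sur and Candès, 2019). We borrow from that literature the use of rotational invariance to obtain Gaussian coordinates. For nonconvex models with linear predictors, Vilucchio et al. (2025) prove the replica symmetric formula under a stability condition, and Montanari and Saeed (2026) give conditions under which the landscape is trivial. Beyond the stable phase, Montanari and Zhou (2026) state Parisi formulas as conjectures.

For rank-one least squares with quadratic measurements, Fyodorov (2019) predicted replica symmetry breaking using the Parisi ansatz. Montanari and Subag (2023) analyzed algorithms for related random systems of equations. To our knowledge, the exactness of the Parisi ansatz had not been proved even in this special case.

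Our proof follows the architecture developed for Gaussian spin glasses. It uses interpolation (Guerra, 2003) with a Poisson number of terms (Franz and Leone, 2003), the cavity method (Aizenman et al., 2003), and the structure theorems of Panchenko (2013, 2018). Our entropy term is that of Crisanti and Sommers (1992), in the matrix form studied by Ko (2019). The free energy formulas in those works do not apply here, because $L_n$ is a nonlinear function of Gaussian processes.

## 2 Statement of Main Theorem

**Preliminaries.** The ground truth is $M^*=U\Sigma U^\top$. Here $U\in\mathbb R^{d\times k^*}$ is deterministic with orthonormal columns, $U_i\in\mathbb R^{k^*}$ is its $i$th row, and $\Sigma\succeq0$. The fitted rank $k$ need not equal $k^*$.

The parameter space is $\Theta=\{\theta:\theta^\top\theta\in\mathcal C\}$, where $\mathcal C$ is a nonempty compact set of positive semidefinite matrices that is invariant under conjugation by $\mathrm O(k)$. For instance, $\Theta$ may be a Frobenius ball of any radius, or a sphere.

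Let $\hat\theta$ be a global minimizer of $L_n$ over $\Theta$. We break ties symmetrically: draw a uniform $V\in\mathrm O(d)$, take any measurable minimizer for the data $(VX_iV^\top,y_i)$, and multiply it by $V^\top$. Let $(\hat A,\hat Q)$ be the coordinates (1) of $\hat\theta$. They lie in the compact set $\mathcal K=\{(A,Q):Q\succeq0,\ A^\top A+Q\in\mathcal C\}$.

**Assumptions.**

**Assumption 2.** *The pairs $(X_i,y_i)$ are i.i.d. copies of $(X,y)$. The entries of $X$ are independent standard normals, and $y\sim P(\cdot\mid\langle X,M^*\rangle)$. We let $n/d\to\delta\in(0,\infty)$ with $k,k^*,\Sigma,\mathcal C,P,\ell$ fixed.*

**Assumption 3.** *The function $\ell(\cdot,y)$ is nonnegative and $C^2$, with $0\le\ell''\le K$. Moreover, $\mathbb E\,\ell(0,y)^2<\infty$.*

These conditions cover the squared and logistic losses. The loss need not be the negative log-likelihood of $P$.

**Formalizing the main theorem.** Fix $(A,Q)$, and let $L_n(A,Q)$ be the minimum of $L_n$ over all $\theta$ satisfying (1). Define $z_0=\langle U^\top XU,AA^\top\rangle$ and
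$$\xi(R)=2\langle A^\top A,\,Q^{1/2}RQ^{1/2}\rangle+\|Q^{1/2}RQ^{1/2}\|_F^2,\qquad R\in\mathbb R^{k\times k}. \tag{2}$$
The function $\xi$ is convex. On positive semidefinite matrices, its gradient $\nabla\xi(R)=2Q^{1/2}A^\top AQ^{1/2}+2QRQ$ is positive semidefinite and nondecreasing.

With $g\sim\mathcal N(0,1)$, define
$$T_m^tf(z)=\frac1m\log\mathbb E\,e^{mf(z+\sqrt tg)},\qquad T_0^tf(z)=\mathbb Ef(z+\sqrt tg).$$
Let $\ell_\tau(z,y)=\min_x\{\ell(z-x,y)+x^2/(2\tau)\}$ be the Moreau envelope, with $\ell_0=\ell$.

A *profile* $\pi$ consists of an integer $r\ge0$, numbers $0=\gamma_0<\dots<\gamma_r$, and $k\times k$ matrices $0\preceq q_0\preceq\dots\preceq q_r=I$ and $\Lambda\succ0$. With $q_{-1}=0$, set
$$t_j=\xi(q_j)-\xi(q_{j-1}),\qquad\Lambda_j=\Lambda+\sum_{i=j}^r\gamma_i(q_i-q_{i-1}),\qquad\tau=\langle\nabla\xi(I),\Lambda\rangle.$$
The energy and entropy of $\pi$ are
$$\mathcal U(\pi)=\mathbb E\big[\big(T_0^{t_0}T_{-\gamma_1}^{t_1}\cdots T_{-\gamma_r}^{t_r}\ell_\tau(\cdot,y)\big)(z_0)\big],$$
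$$\mathcal S(\pi)=\frac12\langle\Lambda_1^{-1},q_0\rangle+\sum_{j=1}^r\frac1{2\gamma_j}\log\frac{\det\Lambda_j}{\det\Lambda_{j+1}}.$$
The Parisi formula is
$$\mathcal E(A,Q)=\sup_\pi\{\mathcal U(\pi)-\mathcal S(\pi)/\delta\}. \tag{3}$$
Intuitively, the $q_j$ describe the overlaps between competing valleys. Restricting to $r=0$ gives the replica symmetric value $\mathcal E_0\le\mathcal E$.

**Theorem 4.** *Under Assumptions 2 and 3, the following hold.*

1. *The function $\mathcal E$ is continuous, and $L_n(A,Q)\to\mathcal E(A,Q)$ in probability, uniformly on bounded sets. Consequently, $L_n(\hat\theta)\to\min_{\mathcal K}\mathcal E$, and the distance from $(\hat A,\hat Q)$ to $\arg\min_{\mathcal K}\mathcal E$ tends to zero, both in probability.*
2. *Take a fixed number of rows $i$ with $\|U_i\|=O(d^{-1/2})$. On an extended probability space,*
$$\sqrt d\,(\hat\theta_i-\hat A^\top U_i)=\hat Q^{1/2}g_i+o_P(1),$$
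*where the $g_i\sim\mathcal N(0,I_k)$ are independent of each other and of $(\hat A,\hat Q)$.*
3. *Suppose the minimizer $(A^\circ,Q^\circ)$ is unique up to $(A,Q)\mapsto(AO,O^\top QO)$. Then there are random $\hat O\in\mathrm O(k)$ such that, for those rows,*
$$\sqrt d\,\big((\hat\theta\hat O)_i-A^{\circ\top}U_i\big)\xrightarrow{D}\mathcal N(0,Q^\circ),$$
*with independent limits.*

The proof is in Section 3.5. In rank one, we can also say exactly when profiles with $r\ge1$ are needed.

**Theorem 5.** *Let $k=1$ and $Q>0$. Put $z=z_0+\sqrt{\xi(1)}\,g$, with $g$ independent of $(z_0,y)$, and let $\psi=\tau\ell_\tau'(z,y)$. Suppose that $\tau>0$ solves*
$$\delta\,\mathbb E\psi^2=2Q(\|A\|^2+Q). \tag{4}$$
*Then $\mathcal E_0(A,Q)=\mathbb E\,\ell(z-\psi,y)$. Moreover, $\mathcal E(A,Q)=\mathcal E_0(A,Q)$ if and only if*
$$\delta\,\mathbb E(\partial_z\psi)^2\le\frac{\|A\|^2}{\|A\|^2+Q}. \tag{5}$$

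The right side of (5) is the squared cosine of the angle between $\theta$ and the signal subspace.

**Corollary 6.** *Let $k=k^*=1$, let $\Theta$ be the unit sphere, and let $M^*=\theta^*\theta^{*\top}$ with $\theta^*\in\Theta$. Let $y=\langle X,M^*\rangle+\sigma\epsilon$ with $\sigma>0$ and independent standard normal $\epsilon$. Let $\ell(z,y)=(z-y)^2/2$ and $\delta>1$.*

1. *If $\sigma^2\le2(\delta-1)^2/\delta$, then $L_n(\hat\theta)\to\sigma^2(1-1/\delta)/2$. Choose the sign of $\hat\theta$ so that $\langle\hat\theta,\theta^*\rangle\ge0$. Whenever $\theta_i^*=O(d^{-1/2})$,*
$$\sqrt{n-d}\,\Big(\hat\theta_i-\sqrt{1-\tfrac{\sigma^2}{2(\delta-1)}}\;\theta_i^*\Big)\xrightarrow{D}\mathcal N(0,\sigma^2/2).$$
2. *If $\sigma^2>2(\delta-1)^2/\delta$, then $\lim L_n(\hat\theta)>\min_{\mathcal K}\mathcal E_0\ge\sigma^2(1-1/\delta)/2$.*

Both results are proved in Appendix B.

## 3 Proof of Main Theorem

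### 3.1 Overview

Fix $(A,Q)$ and put $N=d-k^*$. Let $\mathrm{St}_j=\{v\in\mathbb R^{j\times k}:v^\top v=I\}$, with uniform probability measure $dv$. The orbit consists of the matrices $\theta=UA+U_\perp vQ^{1/2}$ with $v\in\mathrm{St}_N$, where $U_\perp$ completes $U$ to an orthogonal matrix. Splitting $X_i$ into blocks gives
$$\langle X_i,\theta\theta^\top\rangle=z_{0,i}+G_i(v).$$
Here $G_i$ is a centered Gaussian process with covariance $\xi(v^\top v')$, and it is independent of $(z_{0,i},y_i)$.

For $\beta\ge2$, we soften the minimum by setting
$$\varphi_i(z)=-\beta\ell(z_{0,i}+z,y_i),\qquad Z=\int_{\mathrm{St}_N}\exp\Big(\sum_{i\le n}\varphi_i(G_i(v))\Big)dv.$$
The $\varphi_i$ are i.i.d. copies of a concave function $\varphi\le0$. Since $\ell\ge0$ and $\ell''\le K$,
$$(\ell')^2\le2K\ell,\quad\text{so }\sqrt{\ell(\cdot,y)}\text{ is }\sqrt{K/2}\text{-Lipschitz}. \tag{6}$$

A *cascade* $\zeta$ consists of numbers $0=m_0<\dots<m_{r+1}=1$ and matrices $0\preceq q_0\preceq\dots\preceq q_{r+1}=I$. We write $\mathbb E_\zeta f=\sum_{j=0}^r(m_{j+1}-m_j)f_j$ for a sequence $(f_j)$. With $t_j$ as before and $D_j=\sum_{i=j}^{r+1}m_i(q_i-q_{i-1})$, define
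$$\Phi(\zeta)=\mathbb E\,T_{m_0}^{t_0}\cdots T_{m_{r+1}}^{t_{r+1}}\varphi(0),$$
$$S_\varepsilon(\zeta)=\frac12\langle(D_1+\varepsilon I)^{-1},q_0\rangle+\sum_{j=1}^r\frac1{2m_j}\log\frac{\det(D_j+\varepsilon I)}{\det(D_{j+1}+\varepsilon I)}+\frac12\log\det(D_{r+1}+\varepsilon I).$$
Throughout, constants $C$ do not depend on $\beta$, $\varepsilon$ or $d$. Terms written with $O(\cdot)$ or $o(\cdot)$ may depend on $\beta$ and $\varepsilon$.

**Theorem 7.** *For every $\beta\ge2$ and $\varepsilon\in(0,1]$,*
$$\inf_\zeta\{\delta\Phi+S_\varepsilon\}-C\beta^2\varepsilon\;\le\;\liminf\frac{\mathbb E\log Z}N\;\le\;\limsup\frac{\mathbb E\log Z}N\;\le\;\inf_{\zeta:\,q_r\prec I}\{\delta\Phi+S_0\}.$$

Sections 3.2 and 3.3 prove the two key lemmas. Section 3.4 explains how they yield Theorem 7, whose complete proof is in Appendix A. Section 3.5 deduces Theorem 4.

### 3.2 A Supporting Hyperplane Inequality

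The quantity $\Phi$ will be the effect of one more measurement on $\mathbb E\log Z$. The next lemma bounds it by a functional that is linear in the law of the overlap. We use the stochastic control representation of Auffinger and Chen (2015). They obtained convexity from a convex terminal condition, whereas our terminal condition is concave.

**Lemma 8.** *For every cascade $\zeta$ there is a convex $C^1$ function $\Psi$ on $\mathbb R^{k\times k}$, with $\Psi(0)=0$, such that every cascade $\tilde\zeta$ satisfies*
$$\Phi(\tilde\zeta)+\tfrac12\mathbb E_{\tilde\zeta}\Psi(\tilde q)\le\Phi(\zeta)+\tfrac12\mathbb E_\zeta\Psi(q).$$
*On positive semidefinite matrices, $\nabla\Psi$ is positive semidefinite and nondecreasing.*

**Proof.** Let $t_*=\xi(I)$, and let $m(t)=m_j$ on $[\xi(q_{j-1}),\xi(q_j))$. By the Cole–Hopf transformation, $\Phi(\zeta)=\mathbb Ef(0,0)$, where
$$\partial_tf+\tfrac12\big(f''+m(t)f'^2\big)=0,\qquad f(t_*,\cdot)=\varphi.$$
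For $m\ge0$, the operator $T_m^t$ preserves concavity by Prékopa's theorem. It also preserves lower bounds on the second derivative, by direct differentiation. Hence $-\beta K\le f''\le0$.

Let $B$ be a Brownian motion independent of $\varphi$. Solve $dx_t=m(t)a_t\,dt+dB_t$ with $x_0=0$ and $a_t=f'(t,x_t)$. Itô's formula gives $da_t=f''\,dB_t$, so $a$ is a square-integrable martingale. It also gives
$$\Phi(\zeta)=\mathbb E\Big[\varphi(x_{t_*})-\frac12\int_0^{t_*}ma^2\,dt\Big].$$

Define $\tilde m,\tilde x,\tilde a$ in the same way from $\tilde\zeta$, using the same $B$ and $\varphi$. Since $\varphi$ is concave and $a_{t_*}=\varphi'(x_{t_*})$,
$$\mathbb E[\varphi(\tilde x_{t_*})-\varphi(x_{t_*})]\le\mathbb E\Big[a_{t_*}\int(\tilde m\tilde a-ma)\,dt\Big]=\mathbb E\int(\tilde m\,a\tilde a-ma^2)\,dt.$$
The equality uses the martingale property. Put $p(t)=\mathbb Ea_t^2$. From $a\tilde a-\tilde a^2/2\le a^2/2$ we obtain
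$$\Phi(\tilde\zeta)-\Phi(\zeta)\le\frac12\int_0^{t_*}(\tilde m-m)\,p\,dt.$$

The function $p$ is continuous, nonnegative and nondecreasing. Extend it by constants outside $[0,t_*]$, and set $\Psi(R)=\int_0^{\xi(R)}p\,dt$. Because $m$ is the distribution function of $\xi(q)$ under $\mathbb E_\zeta$, we have $\int mp\,dt=\Psi(I)-\mathbb E_\zeta\Psi(q)$. The same identity holds for $\tilde\zeta$, which proves the inequality. Finally, $\Psi$ is a convex nondecreasing function of the convex function $\xi$, and $\nabla\Psi=p(\xi)\nabla\xi$. ∎

### 3.3 Removing a Dimension

A random hyperplane section of $\mathrm{St}_j$ is a copy of $\mathrm{St}_{j-1}$. Removing a dimension therefore amounts to imposing the constraint $v^\top g=0$ for a Gaussian vector $g$. We need a smoothed version of this statement.

Let $\Pi_\nu$ be Poisson with mean $\nu$. Let $h$ be an independent centered Gaussian process whose covariance is a function of $v^\top v'$. Define
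$$F(\nu,j)=\mathbb E\log\int_{\mathrm{St}_j}\exp\Big(\sum_{i\le\Pi_\nu}\varphi_i(G_i(v))+h(v)\Big)dv.$$
Angle brackets with one argument denote an average over independent samples $v^1,v^2,\dots$ from the Gibbs measure, which is proportional to the integrand. Put $W_\varepsilon(x)=\varepsilon^{-k/2}e^{-\|x\|^2/(2\varepsilon)}$ for $x\in\mathbb R^k$.

**Lemma 9.** *Suppose $\nu\le\delta j$ and the covariance function of $h$ is $2j$-Lipschitz. Let $g\sim\mathcal N(0,I_j)$ be independent of everything else. Then, for the Gibbs measure of $F(\nu,j)$ and as $j\to\infty$,*
$$F(\nu,j-1)-F(\nu,j)\le\mathbb E\log\langle W_\varepsilon(v^\top g)\rangle+C\beta^2\varepsilon+o(1).$$

**Proof.** By rotational invariance, we may replace $g$ by $\|g\|$ times the last basis vector. Let $x\in\mathbb R^k$ be the last row of $v$. Under $dv$, the other rows form $v'(I-xx^\top)^{1/2}$, where $v'$ is uniform on $\mathrm{St}_{j-1}$ and independent of $x$.

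Let $Z(x)$ be the integral over $v'$ with $x$ fixed. Let $c=\mathbb E_xW_\varepsilon(\|g\|x)$, and let $\tilde{\mathbb E}$ average over $x$ with the weight $W_\varepsilon(\|g\|x)/c$. Jensen's inequality gives
$$\mathbb E\log\langle W_\varepsilon\rangle+F(\nu,j)=\mathbb E\log\big(c\,\tilde{\mathbb E}Z(x)\big)\ge\mathbb E\log c+\mathbb E\tilde{\mathbb E}\log Z(x). \tag{7}$$
Since $\sqrt j\,x\xrightarrow{D}\mathcal N(0,I_k)$, we have $c\to(1+\varepsilon)^{-k/2}$ in probability. Also, $-k\|g\|^2/(2\varepsilon j)\le\log(\varepsilon^{k/2}c)\le0$, so $\log c$ is uniformly integrable. Thus $\mathbb E\log c\ge-k\varepsilon/2-o(1)$.

Next, $\mathbb E\log Z(0)=F(\nu,j-1)$. Passing from $Z(0)$ to $Z(x)$ replaces each overlap $R$ by
$$(I-xx^\top)^{1/2}R(I-xx^\top)^{1/2}+xx^\top.$$
This map fixes $I$ and moves $R$ by at most $3\|x\|^2$ in Frobenius norm. Interpolate between the two families of Gaussian processes. Their variances agree, so Gaussian integration by parts bounds the derivative along the interpolation by
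$$C\|x\|^2\Big(j+\mathbb E\Big\langle\sum_i\varphi_i'(G_i(v))^2\Big\rangle\Big).$$
By (6), $\varphi_i'^2\le2K\beta|\varphi_i|$. Tilting a measure by $\exp(-\sum_i|\varphi_i|)$ can only lower the mean of $\sum_i|\varphi_i|$, and the untilted mean has expectation at most $C\beta\nu$. Therefore
$$\mathbb E\log Z(x)\ge F(\nu,j-1)-C\beta^2j\|x\|^2.$$

The density of $x$ is proportional to $(1-\|x\|^2)_+^{(j-k-2)/2}$, which is radially nonincreasing. Hence $\tilde{\mathbb E}\|x\|^2\le k\varepsilon/\|g\|^2$, whose expectation is $k\varepsilon/(j-2)$. Substituting into (7) completes the proof. ∎

### 3.4 Sketch of Proof of Theorem 7

A small perturbation $h$ forces the overlaps of every Gibbs measure we use to be close in law to those of some cascade.

For the lower bound, we grow the system one dimension and $\Pi_\delta$ measurements at a time. The measurements contribute $\delta\Phi(\zeta)$. By Lemma 9, the dimension contributes at least $S_\varepsilon(\zeta)-C\beta^2\varepsilon$, for the same cascade $\zeta$.

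For the upper bound, we fix $\zeta$ and gradually replace the measurements by a Gaussian field that is linear in $v$. Lemma 8 and the convexity of $\Psi$ give the error a definite sign. The resulting linear model is bounded by a Gaussian integral. Appendix A gives the details.

### 3.5 Proof of Theorem 4

*From $Z$ to the minimum.* Let $\kappa^2$ be the supremum of $n^{-1}\sum_i\langle X_i,M\rangle^2$ over matrices with $\|M\|_F=1$ and rank at most $2k$. Chevet's inequality gives $\mathbb E\kappa\le1+\sqrt{8kd/n}$, so $\mathbb E\kappa^2\le C$ by Gaussian concentration. By (6),
$$\big|\sqrt{L_n(\theta)}-\sqrt{L_n(\theta')}\big|\le C\kappa\|\theta-\theta'\|_F\quad\text{on bounded sets}. \tag{8}$$
By homogeneity and a covering bound, a ball of radius $1/\beta$ in $\mathrm{St}_N$ has measure at least $(3\sqrt k\beta)^{-kN}$. Integrating over such a ball around the minimizer gives
$$L_n(A,Q)\le-\frac{\log Z}{\beta n}\le\Big(\sqrt{L_n(A,Q)}+\frac{C\kappa}\beta\Big)^2+\frac{C\log\beta}\beta.$$
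Also, $\mathbb EL_n(A,Q)\le C$, and $\operatorname{Var}\log Z=O(n)$ by Appendix A.1. Pointwise convergence in part 1 therefore follows if $-\mathbb E\log Z/(\beta n)\to\mathcal E$ as $n\to\infty$ and then $\beta\to\infty$.

*The limit is at least $\mathcal E$.* Fix a profile $\pi$. For large $\beta$, define a cascade $\zeta$ by
$$m_j=\gamma_j/\beta,\qquad q_j^\beta=(I-\Lambda/\beta)^{1/2}q_j(I-\Lambda/\beta)^{1/2}\qquad(j\le r).$$
Then $\beta D_j\to\Lambda_j$, so $S_0(\zeta)/\beta\to\mathcal S(\pi)$.

The last variance is $t=\xi(I)-\xi(I-\Lambda/\beta)$, and $\beta t\le\tau$ by convexity of $\xi$. Strong convexity of $x\mapsto\ell(z-x,y)+x^2/(2\beta t)$ gives $T_{-\beta}^t\ell\ge\ell_{\beta t}\ge\ell_\tau$. The other variances converge to those of $\pi$. Since $T_m^t(-\beta f)=-\beta T_{-\beta m}^tf$, dominated convergence yields $\liminf_\beta(-\Phi(\zeta)/\beta)\ge\mathcal U(\pi)$. Now apply the upper bound in Theorem 7 and take the supremum over $\pi$.

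*The limit is at most $\mathcal E$.* Take $\varepsilon=\beta^{-2}$. Given any cascade $\zeta$, define a profile $\pi$ with the same matrices $q_0,\dots,q_{r+1}$, with $\gamma_j=\beta m_j$ for $j\le r+1$, and with $\Lambda=I/\beta$. Then
$$\mathcal S(\pi)=\frac{S_\varepsilon(\zeta)+k\log\beta}\beta,\qquad\tau\le\frac C\beta.$$
By (6) and Cauchy–Schwarz, $\ell\le(1+K\tau)\ell_\tau$. By Jensen's inequality, $T_{-\gamma}^t(cf)\le c\,T_{-\gamma}^tf$ for $c\ge1$, and $0\le\mathcal U(\pi)\le C$. Thus $-\Phi(\zeta)/\beta\le\mathcal U(\pi)+C/\beta$. The lower bound in Theorem 7 now gives
$$\limsup_n\frac{-\mathbb E\log Z}{\beta n}\le\mathcal E+\frac{C\log\beta}\beta.$$

*Uniformity.* By (8), $\sqrt{L_n(A,Q)}$ is $C\kappa$-Lipschitz in $(A,Q^{1/2})$ on bounded sets. Hence $\mathcal E$ is continuous and the convergence is uniform. The rest of part 1 follows from compactness of $\mathcal K$.

*Normality.* If $V\in\mathrm O(d)$ satisfies $VU=U$, then conjugating every $X_i$ by $V$ preserves the law of the data. By our tie-breaking rule, $V\hat\theta$ has the same law as $\hat\theta$. We can therefore write
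$$\hat\theta=U\hat A+U_\perp H(H^\top H)^{-1/2}\hat Q^{1/2},$$
where $H\in\mathbb R^{N\times k}$ is standard Gaussian and independent of $(\hat A,\hat Q)$. The selected rows of $U_\perp$ are asymptotically orthonormal, and $H^\top H/d\to I$. This proves part 2.

For part 3, choose $\hat O$ as a function of $(\hat A,\hat Q)$ that brings $(\hat A\hat O,\hat O^\top\hat Q\hat O)$ closest to $(A^\circ,Q^\circ)$. Then apply parts 1 and 2 and Slutsky's theorem. ∎

## 4 Discussion

We have characterized the global minimizer in generalized low-rank matrix sensing throughout the proportional regime. Its rows remain Gaussian when replica symmetry breaks, and their bias and covariance are then governed by the Parisi formula. Beyond smoothness, the proof of Theorem 7 uses only rotational invariance and the convexity and monotonicity properties of $\xi$. We therefore expect the method to apply to other models that combine a convex loss with a nonconvex parameter space.

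**Limitations.** We assume Gaussian measurements, fixed rank and a compact parameter space. We do not prove that $\mathcal E$ has a unique minimizer in general. Without uniqueness, Theorem 4 identifies the bias and covariance only up to the set of minimizers. We simplify (3) only in the replica symmetric phase for rank one. The limit depends on $\Sigma$ and $P$, so confidence intervals would require estimating them. Rectangular factorizations have a nonconvex $\xi$, and our upper bound does not cover them. Finally, we make no claim that $\hat\theta$ can be computed efficiently.

## Appendix A. Proof of Theorem 7

We first introduce the perturbation (A.1) and show that it reduces the relevant Gibbs averages to cascades (A.2). We then prove the lower bound (A.3), bound the linear model (A.4), and prove the upper bound (A.5).

### A.1 Perturbation and Concentration

Enumerate the kernels $R\mapsto\prod_{i=1}^l\lambda_i^\top R^{\circ p}\lambda_i$ as $C_1,C_2,\dots$. Here $l,p\ge1$, $\lambda_i\in\mathbb Q^k$, and $R^{\circ p}$ is the entrywise power. Rescale each kernel to be bounded by one and 1-Lipschitz on $\{\|R\|_{\mathrm{op}}\le1\}$.

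Let $h_a$ be independent centered Gaussian processes with covariances $C_a(v^\top v')$. From now on,
$$h=N^{3/8}\sum_{a\ge1}2^{-a}u_ah_a,$$
and $\mathbb E_u$ averages over i.i.d. uniform $u_a\in[1,2]$. By Jensen's inequality, adding $h$ changes an expected log partition function by $O(N^{3/4})$.

Adding one measurement changes a log partition function by $\log\langle e^{\varphi(G(v))}\rangle$. This lies between $\langle\varphi(G(v))\rangle$ and $0$, so it has second moment $O(1)$. In particular, replacing $n$ by $\Pi_{\delta N}$ costs $o(N)$, and
$$\mathbb E\log Z=\mathbb E_uF(\delta N,N)+o(N).$$

Now consider any system with a fixed or Poisson number of measurements of mean $O(N)$, plus an independent Gaussian field of variance $O(N)$. Its log partition function has variance $O(N)$. Indeed, given the number of measurements, this follows from the Efron–Stein and Gaussian Poincaré inequalities. The conditional mean is Lipschitz in that number, which contributes a further $O(N)$.

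### A.2 Reduction to Cascades

Each cascade $\zeta$ has associated Ruelle weights $(w_\alpha)_{\alpha\in\mathbb N^r}$, a random probability vector with parameters $m_1,\dots,m_r$. Let $\alpha\wedge\alpha'$ be the length of the common prefix. For independent samples $\alpha^i$ from the weights, $\alpha^1\wedge\alpha^2=j$ with probability $m_{j+1}-m_j$. The *cascade array* is given by $R_{ii}=I$ and $R_{ii'}=q_{\alpha^i\wedge\alpha^{i'}}$ for $i\ne i'$. We use two published results.

**Fact 10** (Panchenko, 2013, Theorem 2.9). *Let $z_\alpha$ be centered Gaussian vectors, independent of the weights, with covariance $c_{\alpha\wedge\alpha'}$, where $0\preceq c_0\preceq\dots\preceq c_r$. Then*
$$\mathbb E\log\sum_\alpha w_\alpha e^{f(z_\alpha)}=T_0^{c_0}T_{m_1}^{c_1-c_0}\cdots T_{m_r}^{c_r-c_{r-1}}f(0).$$

Here the superscript of $T$ is a covariance matrix. By truncating $f$ from above, the identity holds whenever its right side is finite. We apply it to quadratics, for which
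$$T_m^c\big[\pm\tfrac12z^\top\Gamma^{-1}z\big]=\pm\tfrac12z^\top(\Gamma\mp mc)^{-1}z+\frac1{2m}\log\frac{\det\Gamma}{\det(\Gamma\mp mc)}, \tag{9}$$
provided $\Gamma\succ0$ and $\Gamma\mp mc\succ0$.

For a random probability measure on a Stiefel manifold, write $R_{ii'}=v^{i\top}v^{i'}$. For $l\ge2$ and a monomial $f$ in the entries of $(R_{ii'})_{i,i'\le l}$, the Ghirlanda–Guerra error is
$$\Delta(f,l,a)=\Big|\,l\,\mathbb E\langle fC_a(R_{1,l+1})\rangle-\mathbb E\langle f\rangle\,\mathbb E\langle C_a(R_{12})\rangle-\sum_{i=2}^l\mathbb E\langle fC_a(R_{1i})\rangle\Big|.$$

**Fact 11** (Panchenko, 2013, Section 2.4; Panchenko, 2018). *Suppose that a sequence of such overlap arrays converges in law, and that every $\Delta(f,l,a)$ tends to zero. Then the limit is also a limit in law of cascade arrays.*

This combines two theorems. Synchronization (2018) says that each limiting overlap is a deterministic, Lipschitz, nondecreasing, positive semidefinite function of its trace. Ultrametricity and its consequences (2013) show that the array of traces is a limit of scalar cascade arrays.

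We need the following three functionals of a Gibbs measure. In the first two, the randomness inside the brackets is fresh.

| Functional | Cascade value |
|---|---|
| $\mathbb E\log\langle\exp\sum_{i\le J}\varphi_i(G_i(v))\rangle$, with $J=1$ or $J=\Pi_\delta$ | $(\mathbb EJ)\,\Phi(\zeta)$ |
| $\mathbb E\log\langle W_\varepsilon(v^\top g)\rangle$ | $-S_\varepsilon(\zeta)$ |
| $\mathbb E\langle\Psi(R_{12})\rangle$, with $\Psi$ continuous | $\mathbb E_\zeta\Psi(q)$ |

**Lemma 12.** *Let $\mathcal J$ be a fixed linear combination of these functionals whose cascade value is at least $b$ for every $\zeta$. Let $\mu$ be a random finite measure on some $\mathrm{St}_j$, independent of $h$, with*
$$\sup_{u\in[0,3]^{\mathbb N}}\operatorname{Var}\log\int e^h\,d\mu=O(N).$$
*Then the Gibbs measure proportional to $e^h\mu$ satisfies $\mathbb E_u\mathcal J\ge b-o(1)$. The error is uniform over $j$ and over all $\mu$ obeying the same variance bound.*

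**Proof.** *Step 1: the errors vanish on average.* This is the argument of Panchenko (2013, Theorem 3.2). Let $s=2^{-a}N^{3/8}$, and view $\chi=\log\int e^hd\mu$ as a convex function of $u_a$.

Integration by parts gives $0\le\mathbb E\chi'\le6s^2$ on $[0,3]$. Since $\chi''=s^2\langle(h_a-\langle h_a\rangle)^2\rangle$, the expected Gibbs variance of $h_a$ has integral $O(1)$ over $[1,2]$. Comparing $\chi'$ with difference quotients of step $\eta=N^{-1/8}$ gives
$$\int_1^2\mathbb E|\chi'-\mathbb E\chi'|\,du_a=O(s^2\eta+\sqrt N/\eta)=o(s^2).$$
As $\chi'=s\langle h_a\rangle$, these bounds imply $\mathbb E_u\mathbb E\langle|h_a-\mathbb E\langle h_a\rangle|\rangle=o(s)$. Another integration by parts gives
$$|\mathbb E\langle fh_a(v^1)\rangle-\mathbb E\langle f\rangle\mathbb E\langle h_a\rangle|=su_a\Delta(f,l,a).$$
Thus $\mathbb E_u\Delta(f,l,a)\to0$.

*Step 2: continuity.* The first two functionals have the form $\mathbb E\log\langle W\rangle$, where $W$ is positive and bounded and $\mathbb E\langle(\log W)^2\rangle=O(1)$. Truncate the logarithm near zero and apply the Weierstrass theorem. This approximates the functional, uniformly over measures, by a linear combination of moments $\mathbb E\langle W\rangle^l$. After integrating out the fresh randomness, each moment is the expectation of a bounded continuous function of $(R_{ii'})_{i,i'\le l}$.

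On a cascade array, the same expression equals $\mathbb E(\sum_\alpha w_\alpha W_\alpha)^l$. Here $W_\alpha$ is $W$ evaluated on the cascade's Gaussian field and averaged over a final increment from $q_r$ to $I$. The same approximation applies to $\mathbb E\log\sum_\alpha w_\alpha W_\alpha$. By Fact 10 and (9), this equals the value in the table. For the first row, we use that the recursion is additive over independent measurements. The third functional is plainly continuous in the law of the array.

*Step 3: compactness.* Suppose $\mathbb E_u\mathcal J\le b-2\eta'$ along a sequence, for some $\eta'>0$. Since $\mathcal J$ is bounded, the set of $u$ with $\mathcal J\le b-\eta'$ has probability bounded away from zero. By Step 1 and a diagonal argument, we can choose $u$ in these sets so that all errors $\Delta$ tend to zero. Pass to a subsequence along which the overlap arrays converge. Fact 11 and Step 2 give $\liminf\mathcal J\ge b$, a contradiction. ∎

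### A.3 The Lower Bound

Let $j_0=\lceil N^{3/4}\rceil$. For $j_0<j\le N$, consider the Gibbs measure of $F(\delta(j-1),j)$. Adding $\Pi_\delta$ measurements gives $F(\delta j,j)$, and Lemma 9 controls the removal of a dimension. Therefore
$$F(\delta j,j)-F(\delta(j-1),j-1)\ge\mathbb E\log\Big\langle\exp\sum_{i\le\Pi_\delta}\varphi_i(G_i(v))\Big\rangle-\mathbb E\log\langle W_\varepsilon(v^\top g)\rangle-C\beta^2\varepsilon-o(1).$$
By Appendix A.1 and Lemma 12, the $u$-average of the right side is at least $\inf_\zeta\{\delta\Phi+S_\varepsilon\}-C\beta^2\varepsilon-o(1)$, uniformly in $j$. Sum over $j$ and use $F(\delta j_0,j_0)=O(N^{3/4})$. This proves the lower bound. ∎

### A.4 The Linear Model

**Lemma 13.** *Let $\zeta$ be a cascade with $q_r\prec I$, and let $0\preceq c_0\preceq\dots\preceq c_r$. Let $z_\alpha\in\mathbb R^{N\times k}$ have independent centered Gaussian rows with covariance $c_{\alpha\wedge\alpha'}$. Then*
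$$\frac1N\mathbb E\log\sum_\alpha w_\alpha\int e^{\sqrt N\langle z_\alpha,v\rangle}dv\le S_0(\zeta)+\frac12\big(\operatorname{tr}c_r-\mathbb E_\zeta\langle c,q\rangle\big)+o(1).$$

**Proof.** Set $\Gamma_1=D_1^{-1}$ and $\Gamma_{j+1}=\Gamma_j+m_j(c_j-c_{j-1})$ for $1\le j\le r$. Write $\Gamma=\Gamma_{r+1}$.

Let $H\in\mathbb R^{N\times k}$ be standard Gaussian. Then $H=v(H^\top H)^{1/2}$, where $v$ is uniform and independent of $H^\top H$. By the central limit theorem, the event $NI\preceq H^\top H\preceq(N+N^{2/3})I$ has probability bounded away from zero. By symmetry, the mean of $(H^\top H)^{1/2}$ given this event is $\lambda I$ for some $\lambda\ge\sqrt N$.

The integral $\int e^{\lambda\langle z,v\rangle}dv$ is even and convex in $\lambda$, so it is nondecreasing for $\lambda\ge0$. Jensen's inequality therefore gives, uniformly in $z$,
$$\int e^{\sqrt N\langle z,v\rangle}dv\le e^{\frac N2\operatorname{tr}(\Gamma-I)+o(N)}\,\mathbb E\,e^{\langle z,H\rangle-\frac12\langle\Gamma-I,H^\top H\rangle}.$$
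The last expectation equals $(\det\Gamma)^{-N/2}\exp(\frac12\operatorname{tr}(z\Gamma^{-1}z^\top))$. By Fact 10 and (9), the left side of the lemma is at most $\mathcal B/2+o(1)$, where
$$\mathcal B=\operatorname{tr}\Gamma-k-\log\det\Gamma+\langle D_1,c_0\rangle+\sum_{j=1}^r\frac1{m_j}\log\frac{\det\Gamma_{j+1}}{\det\Gamma_j}.$$

Summation by parts gives
$$\operatorname{tr}c_r-\mathbb E_\zeta\langle c,q\rangle=\langle c_0,D_1\rangle+\sum_{j=1}^r\langle c_j-c_{j-1},\,D_{j+1}+m_jq_j\rangle.$$
By the recursions for $\Gamma_j$ and $D_j$, the $j$th summand equals
$$\frac{\langle\Gamma_{j+1},D_{j+1}\rangle-\langle\Gamma_j,D_j\rangle}{m_j}+\langle\Gamma_{j+1},q_j\rangle-\langle\Gamma_j,q_{j-1}\rangle.$$
Let $e_j=\langle\Gamma_j,D_j\rangle-k-\log\det(\Gamma_jD_j)$. Then $e_j\ge0$ and $e_1=0$. Using $D_{r+1}=I-q_r$, we find
$$\mathcal B-2S_0(\zeta)-\big(\operatorname{tr}c_r-\mathbb E_\zeta\langle c,q\rangle\big)=e_{r+1}-\sum_{j=1}^r\frac{e_{j+1}-e_j}{m_j}=\sum_{j=2}^{r+1}\Big(\frac1{m_j}-\frac1{m_{j-1}}\Big)e_j\le0.\qquad∎$$

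### A.5 The Upper Bound

Fix $\zeta$ with $q_r\prec I$, and take $\Psi$ from Lemma 8. Set $b_j=\nabla\Psi(q_j)$ and $\vartheta_j=\langle b_j,q_j\rangle-\Psi(q_j)$. Then $0\preceq b_0\preceq\dots\preceq b_r$, and convexity gives
$$\Psi(R)\ge\operatorname{tr}(b_jR)-\vartheta_j\qquad\text{for all }R\in\mathbb R^{k\times k}. \tag{10}$$
Taking $R=0$ shows $\vartheta_0\ge0$. Taking $R=q_{j-1}$ shows $\vartheta_j-\vartheta_{j-1}\ge\langle b_j-b_{j-1},q_{j-1}\rangle\ge0$.

We can therefore define two independent centered Gaussian fields. The first, $z_\alpha\in\mathbb R^{N\times k}$, has independent rows with covariance $b_{\alpha\wedge\alpha'}$. The second, $Y_\alpha\in\mathbb R$, has covariance $\vartheta_{\alpha\wedge\alpha'}$. With $\nu=\delta N$, let
$$\mathcal I(t)=\mathbb E_u\mathbb E\log\sum_\alpha w_\alpha\int\exp\Big(\sum_{i\le\Pi_{\nu t}}\varphi_i(G_i(v))+\sqrt{\nu(1-t)}\,\langle z_\alpha,v\rangle+\sqrt{\nu t}\,Y_\alpha+h(v)\Big)dv.$$
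Differentiate the Poisson weights and integrate the Gaussian terms by parts. With $\mathbb E$ now including $\mathbb E_u$, this gives
$$\frac{\mathcal I'(t)}\nu=\mathbb E\log\langle e^{\varphi(G(v))}\rangle+\frac12\mathbb E\big\langle\operatorname{tr}(b_{\alpha^1\wedge\alpha^2}R_{12})-\vartheta_{\alpha^1\wedge\alpha^2}\big\rangle-\frac12(\operatorname{tr}b_r-\vartheta_r).$$
By (10), the middle term is at most $\frac12\mathbb E\langle\Psi(R_{12})\rangle$.

Condition on the weights $w$. The variance bound of Appendix A.1 holds uniformly in $w$ and $t$, so Lemma 12 applies to the $v$-marginal of the Gibbs measure. Together with Lemma 8, it yields
$$\frac{\mathcal I'(t)}\nu\le\Phi(\zeta)+\frac12\mathbb E_\zeta\Psi(q)-\frac12(\operatorname{tr}b_r-\vartheta_r)+o(1),$$
uniformly in $t$.

By Fact 10, $\mathcal I(1)=\mathbb E_uF(\nu,N)+\frac\nu2(\vartheta_r-\mathbb E_\zeta\vartheta)$. By Lemma 13 with $c_j=\delta b_j$, after removing $h$,
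$$\mathcal I(0)\le NS_0(\zeta)+\frac\nu2\big(\operatorname{tr}b_r-\mathbb E_\zeta\langle b,q\rangle\big)+o(N).$$
Integrate over $t$ and use $\Psi(q_j)+\vartheta_j=\langle b_j,q_j\rangle$. All auxiliary terms cancel, leaving
$$\mathbb E_uF(\delta N,N)\le N\big(\delta\Phi(\zeta)+S_0(\zeta)\big)+o(N).$$
This completes the proof of Theorem 7. ∎

## Appendix B. The Rank-One Case

### B.1 Proof of Theorem 5

Here $\xi(q)=2\|A\|^2Qq+Q^2q^2$, so (4) says $\delta\,\mathbb E\psi^2=\xi'(1)$. For $r=0$, the objective in (3) is $\mathbb E\ell_\tau(z,y)-\xi'(1)/(2\delta\tau)$. Its derivative in $\tau$ is $(\xi'(1)/\delta-\mathbb E\psi^2)/(2\tau^2)$. Since $|\psi|$ is nondecreasing in $\tau$, any solution of (4) is a maximizer. The identity $\ell_\tau(z,y)=\ell(z-\psi,y)+\psi^2/(2\tau)$ then gives the formula for $\mathcal E_0$.

Fix this $\tau$. Write $z=z_0+B_{\xi(1)}$ for a Brownian motion $B$, and let $\psi_t=\mathbb E[\psi\mid z_0,y,B_t]$. Define
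$$\omega(q)=\mathbb E\psi_{\xi(q)}^2,\qquad\mathcal T(q)=\frac{\delta\,\omega(q)\xi'(q)}{\xi'(1)^2}.$$
By Hermite expansion, $\omega$ is a power series with nonnegative coefficients, and $\omega'(1)=\xi'(1)\mathbb E(\partial_z\psi)^2$. Thus $\mathcal T$ is convex on $[0,1]$, with
$$\mathcal T(1)=1,\qquad\mathcal T'(1)=\delta\,\mathbb E(\partial_z\psi)^2+\frac Q{\|A\|^2+Q}.$$
So (5) is equivalent to $\mathcal T'(1)\le1$.

*Suppose (5) holds.* Then $\mathcal T(q)\ge q$ on $[0,1]$. Take any profile $\pi$, with Moreau parameter $\bar\tau=\xi'(1)\Lambda$. Let $t_*=\xi(1)$, let $\gamma(t)=\gamma_j$ on $[\xi(q_{j-1}),\xi(q_j))$, and put $V(t)=\bar\tau+\int_t^{t_*}\gamma$.

We have $\mathcal U(\pi)=\mathbb Ef(0,z_0)$, where $\partial_tf+\frac12(f''-\gamma f'^2)=0$ and $f(t_*,\cdot)=\ell_{\bar\tau}(\cdot,y)$. Let $a$ be any square-integrable martingale, and apply Itô's formula along $dx=-\gamma a\,dt+dB$ with $x_0=z_0$. Using $f'^2/2-af'\ge-a^2/2$ and the definition of $\ell_{\bar\tau}$, we get
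$$\mathcal U(\pi)\le\mathbb E\Big[\ell\Big(z-\int\gamma a\,dt-\bar\tau a_{t_*},\,y\Big)+\frac12\int\gamma a^2\,dt+\frac{\bar\tau}2a_{t_*}^2\Big].$$
Choose $a_t=\psi_0/V(0)+\int_0^td\psi_s/V(s)$. Integration by parts gives $\int\gamma a\,dt+\bar\tau a_{t_*}=\psi$, and the bound becomes
$$\mathcal U(\pi)\le\mathcal E_0+\frac12\Big(\frac{\omega(0)}{V(0)}+\int_0^1\frac{\omega'(q)}{V(\xi(q))}\,dq\Big). \tag{11}$$

Let $\lambda(q)=\Lambda+\int_q^1\gamma(\xi(s))\,ds$. Then $\mathcal S(\pi)=\frac12\int_0^1dq/\lambda$ and $V(\xi(q))=\xi'(q)\lambda(q)+\int_q^1\xi''\lambda$. By Cauchy–Schwarz,
$$\frac{\xi'(1)^2}{V(\xi(q))}\le\frac{\xi'(q)}{\lambda(q)}+\int_q^1\frac{\xi''}\lambda.$$
Substitute this into (11), exchange the order of integration, and integrate by parts:
$$2\delta\big(\mathcal U(\pi)-\mathcal S(\pi)/\delta-\mathcal E_0\big)\le\frac{\mathcal T(0)}{\lambda(0)}+\int_0^1\frac{\mathcal T'-1}\lambda\,dq=-\int_0^1(\mathcal T(q)-q)\,d(1/\lambda).$$
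The right side is nonpositive because $1/\lambda$ is nondecreasing. Hence $\mathcal E=\mathcal E_0$.

*Suppose (5) fails.* Then $\mathcal T(q)<q$ on some interval $(q_0,1)$. Take the profile with $r=1$, this $q_0$, $\Lambda=\tau/\xi'(1)$ and $\gamma_1=\eta$. Its value tends to $\mathcal E_0$ as $\eta\downarrow0$.

For $f\ge0$, the quotient $(T_0^tf-T_{-\eta}^tf)/\eta$ lies between $0$ and $\frac12T_0^t(f^2)$. It converges to half the variance of $f$ over the Gaussian increment. For $f=\ell_\tau$, Itô's isometry shows that the expected variance is $\int_{q_0}^1\omega\xi'/\tau^2\,dq$. Also, $\partial_\eta\mathcal S=-\frac1{2\Lambda^2}\int_{q_0}^1q\,dq$ at $\eta=0$. Therefore
$$\partial_\eta(\mathcal U-\mathcal S/\delta)\big|_{\eta=0}=\frac1{2\delta\Lambda^2}\int_{q_0}^1(q-\mathcal T(q))\,dq>0,$$
so $\mathcal E>\mathcal E_0$. ∎

### B.2 Proof of Corollary 6

On the sphere, $A^2=1-Q$ and $z-y\sim\mathcal N(0,\sigma^2+2Q)$. We have $\psi=c(z-y)$ with $c=\tau/(1+\tau)$. Equation (4) reads $\delta c^2=2Q/(\sigma^2+2Q)$, which has a solution $c\in(0,1)$ for every $Q>0$. Hence
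$$\mathcal E_0=\frac12\Big(\sqrt{\sigma^2+2Q}-\sqrt{2Q/\delta}\Big)^2,$$
and this formula also holds at $Q=0$.

Over $Q\ge0$, this expression decreases until $Q=\sigma^2/(2(\delta-1))$ and increases afterwards. Its minimum is $\sigma^2(1-1/\delta)/2$. Its unique minimizer on $[0,1]$ is therefore $Q^\circ=\min\{1,\sigma^2/(2(\delta-1))\}$.

Condition (5) reads $2Q/(\sigma^2+2Q)\le1-Q$. It holds at $Q^\circ$ exactly when $\sigma^2\le2(\delta-1)^2/\delta$.

If it holds, then $\mathcal E\ge\mathcal E_0$ with equality at $Q^\circ$. So $(\pm\sqrt{1-Q^\circ},Q^\circ)$ are the only minimizers of $\mathcal E$, and part 1 follows from Theorem 4.

If it fails, then $\mathcal E>\mathcal E_0$ at $Q^\circ$, while $\mathcal E\ge\mathcal E_0>\min\mathcal E_0$ everywhere else. Since $\mathcal E$ attains its minimum, part 2 follows. ∎
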